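# The Query Cost of Attacking a Linear Classifier Behind a Convex Projection Purifier

Claude

*Autonomous unpublished manuscript*

## Abstract

The analysis of PuriDefense (Guo et al., 2024) suggests that a deterministic purifier merely moves the optimum of a black-box attack from $f^*$ to $F^*$, and that a contractive purifier makes the attack faster. We test both conclusions against all attacks in an idealized model. The classifier is linear, and the purifier projects each patch of $s\ge4$ coordinates onto a closed convex set containing the clean patch. Both are secret, and the attacker has exact scores and an $\ell_2$ budget. Suppose that $F^*<0$ and that the clean image lies within a quarter of the budget from the decision boundary. We prove that the worst-case number of queries needed to find an adversarial example is

$$\left(\frac{1+f^*/F^*}{2}\right)^{s/2},$$

up to factors polynomial in the dimension and in the normalized value of $1/|F^*|$. Thus any fixed relative shift of the optimum can give exponential protection without randomness, while splitting the image into $P$ patches divides the exponent by $P$. For larger margins, the same formula holds if the attacker may use twice the budget. The attack becomes polynomial when either the classifier or the purifier is public.

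## 1. Introduction

Query-based attacks find adversarial examples using only the scores returned by a deployed model. A common response is to place a *purifier* in front of the classifier, which should map each query back to the set of natural images. Purification rarely removes every adversarial example. Its value against a black-box attacker therefore depends on how many queries it takes to find one that remains.

Guo et al. (2024) study this question through the convergence of a gradient-estimation attack, and draw two conclusions about a single deterministic purifier $m$. First, a purifier with Lipschitz constant below one speeds up convergence. Second, the purifier changes the optimum from $f^*$ to $F^*$, and gives no protection if the attacker can find an adversarial fixed point $x^*=m(x^*)$. They leave this second issue open and turn to randomized patch-wise purification.

Their theorem is an upper bound on the time that one attack takes to reach a stationary point. Such a point need not be adversarial. The theorem therefore does not determine how hard an adversarial fixed point is to find, or what patch-wise processing costs the defender.

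We answer both questions when the purifier is an exact convex projection and the classifier is linear. Without the purifier, $d+1$ queries break such a classifier in dimension $d$, so any further hardness is due to purification. Our contributions in this model are the following.

- **An exponential lower bound.** For every $\Gamma>1$, we construct instances with $f^*/F^*\le\Gamma$ on which every attack needs at least $((1+\Gamma)/2)^{(s-3)/2}/P-1$ queries. The bound allows gradient queries and outputs of any norm. A variant uses a strict contraction.
- **A matching attack.** A two-stage random search attains the same base and exponent, up to polynomial factors, for all convex sets. It stays within the budget when the margin is at most a quarter of it, and within twice the budget otherwise.
- **The role of secrecy.** If either component is public, polynomially many queries suffice.
- **A limit on randomization.** For random pools of firmly nonexpansive patch purifiers that all fix the clean image and a common adversarial point, we bound the cost of making the expected margin negative within twice the budget. The bound does not depend on the size or diversity of the pool.

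## 2. Related Work

**Query-based Attacks.** Lowd and Meek (2005) showed that linear classifiers can be evaded with polynomially many queries. Nelson et al. (2012) studied classifiers with one convex class. They obtained polynomial algorithms in several cases and exponential lower bounds for near-optimal $\ell_2$ evasion from a convex class. Głuch and Urbanke (2021) gave lower bounds in terms of the entropy of the decision boundary. These works concern label queries, whereas our attacker sees real-valued scores.

Exponential lower bounds for minimizing general Lipschitz functions are classical (Nemirovski and Yudin, 1983), and we use the standard device of hiding a direction by a random rotation. Here the hard function must be a linear functional of a convex projection, so an arbitrary hidden bump is not available. To our knowledge, neither the exponential lower bound for this class nor its exact base was known.

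**Adversarial Purification.** Preprocessing can mask gradients (Athalye et al., 2018), and unknown preprocessors slow existing decision-based attacks until they are extracted (Sitawarin et al., 2023). Our construction is a form of gradient masking that provably resists every query algorithm. Qin et al. (2021) and Guo et al. (2024) analyze particular attacks on randomized defenses, building on Nesterov and Spokoiny (2017). Other recent defenses modify the returned scores (Fu et al., 2026; Dashtbani et al., 2026), which we leave exact.

**Tools.** We use standard properties of projections (Bauschke and Combettes, 2017), ball smoothing (Flaxman et al., 2005), and conditional gradient steps (Frank and Wolfe, 1956). Jacobian symmetry, used in Theorem 3, is also central to the analysis of denoisers by Reehorst and Schniter (2019).

## 3. Preliminaries

### 3.1 Threat Model

The attacker adaptively queries points of $\mathbb R^d$ and receives exact scores. It may be randomized, and only its queries are counted. It knows the clean image, the partition into patches, and the parameters $\gamma,\Gamma$ defined below. It knows neither the classifier's weights nor the purifier. All norms are Euclidean, and $\mathbb B(r)$ is the closed ball of radius $r$ about the origin.

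### 3.2 Query-based Attacks

We put the clean image at the origin, and scale the attack budget and the classifier's Lipschitz constant to one.

**Assumption 1.** The classifier's margin is $f(x)=\gamma-\langle v,x\rangle$, where $\|v\|=1$ and $0<\gamma<1$.

Thus $\gamma$ is the distance to the decision boundary as a fraction of the budget. With purifier $m$, a query at $x$ returns $F(x)=f(m(x))$. A point is *adversarial* if $F(x)<0$. The optimal values without and with the purifier are

$$f^*=\min_{\mathbb B(1)}f=\gamma-1,\qquad F^*=\min_{\mathbb B(1)}F.$$

### 3.3 Adversarial Purification

**Assumption 2.** The image consists of $P$ patches of $s=d/P\ge4$ coordinates. The purifier is the Euclidean projection $\Pi$ onto $C=C_1\times\dots\times C_P$, where each $C_p\subseteq\mathbb R^s$ is closed, convex, and contains $0$.

The case $P=1$ is whole-image purification. The purifier is $1$-Lipschitz and fixes the clean image, so $F^*\ge f^*$. It need not be differentiable everywhere.

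**Notations.** For $\Gamma\ge1$, let $\mathcal I(\gamma,\Gamma)$ be the class of instances satisfying both assumptions and $F^*\le f^*/\Gamma$. Put

$$\Delta=\frac{1-\gamma}{\Gamma},\qquad B=\frac{1+\Gamma}{2}.$$

The condition on the class reads $F^*\le-\Delta$. Projecting a minimizer shows that every such instance has an adversarial fixed point in $\mathbb B(1)$. The case $\Gamma=1$ means that the purifier fixes the undefended optimum $v$.

Let $Q^*(\gamma,\Gamma)$ be the least number of queries with which one attack finds an adversarial point in $\mathbb B(1)$, with probability at least $2/3$, on every instance of $\mathcal I(\gamma,\Gamma)$. Every "poly" below has absolute degree and coefficients.

## 4. The Query Cost of Projection Purification

### 4.1 Motivation

A projection can send almost every input to one face of $C$. If the classifier is constant on that face, the scores reveal nothing, even when $C$ contains a nearby adversarial point.

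Convexity also limits this effect. If $y\in C$, then $\Pi x$ lies in the ball whose diameter is the segment from $x$ to $y$. An adversarial point of $C$ therefore forces a whole region of inputs to be adversarial. We show that these two effects give the same exponential rate.

### 4.2 A Purifier That Hides Its Adversarial Points

Let $\Gamma>1$ and $k=\sqrt{\Gamma^2-1}$. Draw a uniformly random orthonormal pair $a,b\in\mathbb R^{s-1}$, once and for all. Decompose $x\in\mathbb R^{s-1}$ orthogonally as $x=x_aa+x_bb+x_\circ$, and define

$$\mathcal K=\left\{x:\ x_b\ge0,\quad x_a\ge\sqrt\Gamma\,\|x_\circ\|+kx_b\right\}.$$

In every patch, use

$$C_p=\left[0,\sqrt{\gamma/P}\right]\times\mathcal K,\qquad v_p=\frac{1}{\sqrt P}\left(\sqrt\gamma,\ \sqrt{1-\gamma}\,b\right).\tag{1}$$

The intervals let the attacker reduce the margin to zero. Making it negative requires a purified patch off the face $x_b=0$.

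**Theorem 1.** *Let $0<\gamma<1$ and $\Gamma>1$. The random instance (1) belongs to $\mathcal I(\gamma,\Gamma)$. Any attack making at most $Q$ queries outputs an adversarial point, of any norm, with probability at most*

$$\tfrac12(Q+1)\,P\,B^{-(s-3)/2}.$$

*This remains true if each query also returns $\nabla F$, or reports that the gradient does not exist.*

**Corollary 1.** *For $\gamma<\kappa<1$ and any $\Gamma>1$, the same bound holds for a distribution of linear classifiers with margin $\gamma$ and $\kappa$-Lipschitz purifiers. These purifiers fix the clean image and admit adversarial points in $\mathbb B(1)$.*

Both proofs are in Appendix B.

### 4.3 Theoretical Analysis for Optimal Attacks

The matching attack runs one random search twice. The first run stays in a very small ball and learns a useful direction in each patch. The second uses these directions to search the full ball.

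After each improvement, the search moves its iterate close to the unknown set $C$. Scores alone suffice for this, because moving toward the projection preserves the score and reduces the norm.

**Theorem 2.** *Let $0<\gamma<1$ and $\Gamma\ge1$. There are attacks with the following guarantees, each holding with probability at least $2/3$ on every instance of $\mathcal I(\gamma,\Gamma)$.*

*(a) An adversarial point of norm at most $\max\{1,2\sqrt\gamma\}$ is found with $\operatorname{poly}(d,1/\Delta)\,B^{s/2}$ queries.*

*(b) An adversarial point of norm at most $1$ is found with $\operatorname{poly}(d,1/\Delta)\,\big(1+2(\Gamma-1)/\Delta\big)^{s/2}$ queries.*

The proof is in Appendix C. Theorems 1 and 2(a) give our main result.

**Corollary 2.** *For $0<\gamma\le1/4$ and $\Gamma\ge1$,*

$$\frac{B^{(s-3)/2}}{P}-1\ \le\ Q^*(\gamma,\Gamma)\ \le\ \operatorname{poly}(d,1/\Delta)\,B^{s/2}.$$

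Since $B\le1/\Delta$ and $P\le d$, this determines $Q^*+1$ up to a factor polynomial in $d$ and $1/\Delta$.

> **Research implications.** Under Assumptions 1 and 2, a purifier that leaves the optimal value unchanged is broken with polynomially many queries. Any fixed relative change can force exponentially many queries in the patch dimension. By Corollary 1, making the purifier a strict contraction does not remove this hardness.

Our results do not contradict a bound on convergence to stationarity. In instance (1), stationary points are easy to find, but the ones an attacker can find are not adversarial.

### 4.4 Theoretical Analysis for Public Components

**Theorem 3.** *Suppose Assumptions 1 and 2 hold. If $C$ is known, $d$ queries suffice to minimize $F$ on $\mathbb B(1)$. If $v$ is known, then for any $\epsilon\in(0,1)$, $\operatorname{poly}(d,1/\epsilon)$ queries find $z\in\mathbb B(1)$ with $F(z)\le F^*+\epsilon$, with probability at least $2/3$.*

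The proof, in Appendix D, reconstructs purified images by integrating score gradients along the direction $v$.

The hard instance places the clean image on the boundary of $C$, and this matters. If $C$ contains a ball of known positive radius about the clean image, then $d$ exact queries recover $v$ and Theorem 3 applies.

### 4.5 Theoretical Analysis for Pools of Purifiers

A map $m$ is *firmly nonexpansive* if $\|m(x)-m(y)\|^2\le\langle m(x)-m(y),x-y\rangle$ for all $x,y$. Convex projections and proximal maps of convex functions have this property.

**Theorem 4.** *Suppose Assumption 1 holds and $s\ge4$. At each query, let each patch be processed by a fresh draw from a fixed distribution over a finite pool of firmly nonexpansive maps. Suppose every resulting purifier fixes both $0$ and a common point $y\in\mathbb B(1)$ with $f(y)\le-\Delta$. Then*

$$\operatorname{poly}(d,1/\Delta)\,(B+\gamma/\Delta)^{s/2}$$

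*queries find, with probability at least $2/3$, a point of $\mathbb B(2)$ whose expected margin is negative.*

The proof is in Appendix E. Since $B+\gamma/\Delta\le B(1+\gamma)/(1-\gamma)$, this base approaches the deterministic base of Theorem 1 as $\gamma\to0$.

## 5. Evaluation

We evaluate the lower bound at standard image dimensions. Table 1 lists $\lfloor\log_{10}(B^{(s-3)/2}/P)\rfloor$, with a dash where the bound is below ten. These numbers describe construction (1). They are not measurements of trained purifiers.

**Table 1.** Decimal exponent of the query lower bound.

| Input dimension | Patches | $\Gamma=1.01$ | $\Gamma=1.1$ | $\Gamma=2$ |
|---|---|---|---|---|
| 3,072 (CIFAR-10) | $1\times1$ | 3 | 32 | 270 |
| 3,072 (CIFAR-10) | $4\times4$ | – | – | 15 |
| 150,528 (ImageNet) | $1\times1$ | 163 | 1594 | 13253 |
| 150,528 (ImageNet) | $4\times4$ | 8 | 98 | 826 |

**Influence of the Optimal Value.** At ImageNet dimension, a whole-image purifier that changes the optimal margin by at most one percent can force about $10^{163}$ queries.

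**Influence of the Number of Patches.** The exponent falls roughly in proportion to $1/P$. For $\gamma\le1/4$, Corollary 2 shows that no choice of convex sets avoids this loss, apart from polynomial factors.

## 6. Conclusion

For a linear classifier behind a patch-wise convex projection, the ratio $f^*/F^*$ and the patch dimension determine the worst-case query cost up to polynomial factors. We proved this for margins up to a quarter of the budget, and for all margins when the attacker's budget is doubled.

We have not determined the exact base for larger margins at the original budget, or for random pools. The upper bounds do not cover nonlinear classifiers or general neural purifiers.

## Impact Statement

These are worst-case results in an idealized model. They do not certify a deployed defense, and the protection they establish depends on keeping both components secret.

## Appendix A. Definitions and Standard Facts

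Write $H(z)=\gamma-F(z)=\langle v,\Pi z\rangle$. This function is $1$-Lipschitz, $H(0)=0$, and $z$ is adversarial exactly when $H(z)>\gamma$. Moreover, $H(z)=\sum_pH_p(z_p)$ with $H_p(0)=0$. One query evaluates any $H_p$, by setting the other patches to zero.

**Projections.** We use the following facts (Bauschke and Combettes, 2017). The point $\Pi z\in C$ is characterized by

$$\langle z-\Pi z,\ y-\Pi z\rangle\le0\quad\text{for all }y\in C.\tag{2}$$

Both $\Pi$ and $I-\Pi$ are $1$-Lipschitz, and $\Pi$ is constant on the segment $[z,\Pi z]$. The map $\Pi$ is the gradient of $\frac12(\|z\|^2-\operatorname{dist}(z,C)^2)$. For a cone, (2) says that $z-\Pi z$ is orthogonal to $\Pi z$ and has nonpositive inner product with every point of the cone.

**Smoothing.** Let $H_\delta(z)=\mathbb E H(z+\delta\xi)$, with $\xi$ uniform in $\mathbb B(1)$. Then $|H_\delta-H|\le\delta$. For $\theta$ uniform on the unit sphere (Flaxman et al., 2005),

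$$\nabla H_\delta(z)=\mathbb E\nabla H(z+\delta\xi)=\frac d\delta\,\mathbb E\big[(H(z+\delta\theta)-H(z))\,\theta\big].\tag{3}$$

Since $\mathbb E\theta=0$, this gradient is $(d/\delta)$-Lipschitz. Each sample of the last expression has norm at most $d$. By Hoeffding's inequality, $\operatorname{poly}(d,1/\eta,\log(1/\beta))$ queries estimate the gradient within $\eta$, with failure probability at most $\beta$.

## Appendix B. Proof of Theorem 1

**Lemma 1.** *If $x\in\mathbb R^{s-1}$ satisfies*

$$x_a+\frac{1+\Gamma}{k}x_b\le\sqrt\Gamma\,\|x_\circ\|,\tag{4}$$

*then its projection onto $\mathcal K$ is orthogonal to $b$. For fixed $x$, condition (4) fails with probability at most $\frac12B^{-(s-3)/2}$ over $(a,b)$.*

*Proof.* Let $\mathcal K_0=\mathcal K\cap b^\perp$, so that $\mathcal K=\mathcal K_0+\mathbb R_+(ka+b)$. Let $p$ be the projection of $x$ onto $\mathcal K_0$, and put $q=x-p$. Then $q_b=x_b$ and $p_a\ge\sqrt\Gamma\|p_\circ\|$.

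For each unit vector $n$ orthogonal to $a$ and $b$, the vector $\sqrt\Gamma a+n$ lies in $\mathcal K_0$. Testing $q$ against these vectors gives $\|q_\circ\|\le-\sqrt\Gamma q_a$. Hence (4) implies

$$\frac{1+\Gamma}{k}q_b\le\sqrt\Gamma\|x_\circ\|-x_a\le\sqrt\Gamma\|q_\circ\|-q_a\le-(1+\Gamma)q_a.$$

Thus $\langle q,ka+b\rangle\le0$. It follows that $q$ has nonpositive inner product with all of $\mathcal K$. Since $q\perp p$, the point $p$ is also the projection onto $\mathcal K$.

Condition (4) holds at $x=0$. For $x\ne0$, rotation invariance and homogeneity let us replace $(x_a,x_b,\|x_\circ\|)$ by $(g_1,g_2,\|g\|)$. Here $g_1,g_2\in\mathbb R$ and $g\in\mathbb R^{s-3}$ are independent standard Gaussians. The left side of (4) then has variance $1+(1+\Gamma)^2/k^2=2\Gamma/(\Gamma-1)$. The failure probability is therefore

$$\Pr\left[g_1>\sqrt{B-1}\,\|g\|\right]\le\tfrac12\,\mathbb E\,e^{-(B-1)\|g\|^2/2}=\tfrac12B^{-(s-3)/2}.\qquad\square$$

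*Proof of Theorem 1.* Consider the point $y$ with patches

$$y_p=\frac1{\sqrt P}\left(\sqrt\gamma,\ \sqrt{1-\gamma}\,\frac{ka+b}{\Gamma}\right).$$

It lies in $C$, has norm one, and satisfies $\langle v,y\rangle=\gamma+\Delta$. So the instance belongs to $\mathcal I(\gamma,\Gamma)$.

Write $z_p=(\zeta_p,x_p)\in\mathbb R\times\mathbb R^{s-1}$, and define

$$H^0(z)=\sqrt{\gamma/P}\,\sum_p\min\left\{\max\{\zeta_p,0\},\sqrt{\gamma/P}\right\}.$$

This function is independent of $(a,b)$ and never exceeds $\gamma$. By Lemma 1, $H(z)=H^0(z)$ whenever every $x_p$ satisfies (4).

Fix the attack's random choices and run it against $H^0$. Its queries and output form at most $Q+1$ points independent of $(a,b)$. Except with probability at most $\frac12(Q+1)PB^{-(s-3)/2}$, all their patches satisfy (4). On that event, induction shows that the run against $H$ is identical. Its output is then not adversarial.

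For gradient queries, note that equality in (4) has probability zero for fixed $x_p\ne0$. If all $x_p$ are nonzero and satisfy (4) strictly, then $H=H^0$ near the query. If some $x_p=0$, then $H$ is not differentiable there, for any $(a,b)$. Indeed, $x\mapsto\langle b,\Pi_{\mathcal K}x\rangle$ is positively homogeneous, vanishes on a nonempty open set, and is not identically zero, so it is not differentiable at $0$. In both cases the reply can be simulated without $(a,b)$, and the same argument applies. $\square$

*Proof of Corollary 1.* Build $C$ and $v$ from (1) with $\gamma/\kappa$ in place of $\gamma$. Keep $f(x)=\gamma-\langle v,x\rangle$ and use $m=\kappa\Pi$. Then $F=\kappa(\gamma/\kappa-H)$, so Theorem 1 applies. $\square$

## Appendix C. Proof of Theorem 2

### C.1 A Concave Lower Bound on the Score Change

**Lemma 2.** *The function*

$$\psi(z)=\sup_{y\in C}\tfrac12\big(\langle v,z+y\rangle-\|z-y\|\big)$$

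*is concave and $1$-Lipschitz, and $H(z)-\operatorname{dist}(z,C)\le\psi(z)\le H(z)$. For all $y\in C$ and $t>0$,*

$$\psi(z)\ge\langle v,y\rangle-\frac{\|z-y-tv\|^2}{4t}.\tag{5}$$

*Proof.* Inequality (2) is equivalent to $\|\Pi z-(z+y)/2\|\le\|z-y\|/2$. Taking the inner product with $v$ gives $\psi\le H$. Choosing $y=\Pi z$ gives $\psi(z)\ge H(z)-\operatorname{dist}(z,C)$.

The expression under the supremum is jointly concave in $(z,y)$ and $1$-Lipschitz in $z$. Since $C$ is convex, $\psi$ is concave and $1$-Lipschitz. Finally, that expression exceeds the right side of (5) by $(\|z-y\|-t)^2/(4t)\ge0$. $\square$

### C.2 Returning to the Unknown Set

**Lemma 3.** *Let $\lambda,\alpha,\beta\in(0,1)$, $0<r\le2$, and $\Phi(z)=H(z)-\lambda\|z\|^2$. Given $z_0\in\mathbb B(r)$, $\operatorname{poly}(d,1/\lambda,1/\alpha,\log(1/\beta))$ queries find, with probability at least $1-\beta$, a point $z\in\mathbb B(r)$ such that*

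$$\operatorname{dist}(z,C)\le\alpha,\qquad\Phi(z)\ge\Phi(z_0)-\alpha.$$

*Proof.* Put $\delta=\lambda\alpha^2/2$ and $\Phi_\delta(z)=H_\delta(z)-\lambda\|z\|^2$. The gradient of $\Phi_\delta$ is $\Lambda$-Lipschitz, where $\Lambda=d/\delta+2$.

Start at $z_0$. At the current point $z$, compute an estimate $G$ within $\delta/4$ of $\nabla\Phi_\delta(z)$, and let $g$ maximize $\langle G,g\rangle$ over $\mathbb B(r)$. Stop if $\langle G,g-z\rangle\le2\delta$. Otherwise, move to $z+\tau(g-z)$, where $\tau=\delta/(16\Lambda)$.

Since $\|g-z\|\le4$, each move increases $\Phi_\delta$ by at least $\tau\delta-8\Lambda\tau^2=\delta^2/(32\Lambda)$. The function $\Phi_\delta$ varies by at most $8$ on $\mathbb B(r)$, so there are at most $256\Lambda/\delta^2$ moves. We impose this cap and take enough samples that all estimates are accurate with probability at least $1-\beta$. On that event, the final point satisfies $\Phi(z)\ge\Phi(z_0)-2\delta\ge\Phi(z_0)-\alpha$.

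Write $q(z)=z-\Pi z$. Since $\Pi z\in\mathbb B(r)$, the stopping rule gives

$$2\lambda\langle z,q(z)\rangle-\langle\nabla H_\delta(z),q(z)\rangle=\langle\nabla\Phi_\delta(z),\Pi z-z\rangle\le3\delta.$$

By (2) with $y=0$, we have $\langle z,q(z)\rangle\ge\|q(z)\|^2$. Also, $H$ is constant on $[z',\Pi z']$, so $\langle\nabla H(z'),q(z')\rangle=0$ wherever $H$ is differentiable. Since $q$ is $1$-Lipschitz, (3) yields

$$|\langle\nabla H_\delta(z),q(z)\rangle|=\big|\mathbb E\langle\nabla H(z+\delta\xi),\,q(z)-q(z+\delta\xi)\rangle\big|\le\delta.$$

Therefore $2\lambda\|q(z)\|^2\le4\delta$, which gives $\|q(z)\|\le\alpha$. $\square$

### C.3 Guessing Patch by Patch

Let $U=U_1\times\dots\times U_P$, where each $U_p\subseteq\mathbb R^s$ is a subspace of dimension at most two. A *candidate* for patch $p$ is a vector $u'+\rho\theta$ formed from three independent draws:

- $u'$ is uniform in the ball of radius $3$ in $U_p$;
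- $\rho$ is uniform in $[0,3]$;
- $\theta$ is uniform on the unit sphere of $U_p^\perp\subseteq\mathbb R^s$.

A *combination* is a vector in $\mathbb R^d$ obtained by choosing one drawn candidate in each patch.

**Lemma 4.** *Let $S,\epsilon,\beta\in(0,1)$. Fix $u\in U$ and $c\in U^\perp$, both of norm at most $2$. Draw*

$$N=\left\lceil2s\,(6\sqrt P/\epsilon)^3\,S^{-s/2}\ln(P/\beta)\right\rceil$$

*candidates per patch. With probability at least $1-\beta$, some combination is within $\epsilon$ of $u+\xi$, for some $\xi\in U^\perp$ with*

$$\|\xi\|^2=(1-S)\|c\|^2,\qquad\|\xi-c\|^2\le S\|c\|^2.$$

*Proof.* Fix a patch and put $n=\dim U_p^\perp$, so $2\le n\le s$. Let $\omega_n$ denote the volume of the unit $n$-ball. A spherical cap of angular radius $\arcsin\sqrt S$ projects onto an $(n-1)$-ball of radius $\sqrt S$. Using $\omega_n\le2\omega_{n-1}$, its probability is at least

$$\frac{\omega_{n-1}S^{(n-1)/2}}{n\omega_n}\ge\frac{S^{s/2}}{2s}.$$

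If $\theta$ lies in this cap about the direction of $c_p$, then $\xi_p=\sqrt{1-S}\,\|c_p\|\theta$ satisfies $\|\xi_p-c_p\|^2\le S\|c_p\|^2$. If $c_p=0$, every $\theta$ works.

Independently, with probability at least $(\epsilon/(6\sqrt P))^3$, the draws $u'$ and $\rho$ are within $\epsilon/(2\sqrt P)$ of $u_p$ and $\sqrt{1-S}\,\|c_p\|$, respectively. The candidate is then within $\epsilon/\sqrt P$ of $u_p+\xi_p$. All $N$ candidates fail with probability at most $\beta/P$. Take a union bound and sum the squared norms over the patches. $\square$

### C.4 The Random Search

For a subspace $U$, write $c=c_U+c_\perp$ for the orthogonal decomposition of a vector $c$.

**Lemma 5.** *Let $S,\epsilon\in(0,1)$, $r\in[\epsilon,2]$, and $e\in\mathbb R^d$. There is a procedure using $\operatorname{poly}(d,1/\epsilon)S^{-s/2}$ queries that, with probability at least $5/6$, returns $z\in\mathbb B(r)$ with the following property.*

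*Let $U=\prod_p\operatorname{span}(e_p,z_p)$. For every $y\in C\cap\mathbb B(1)$, every $t\in(0,1]$, and every $u\in U\cap\mathbb B(2)$ with $\langle u,z\rangle\le r\|z\|$, the vector $c=y+tv$ satisfies*

$$H(z)\ge\langle v,y\rangle-\frac{\|u-c_U\|^2+S\|c_\perp\|^2}{4t}-6\epsilon.\tag{6}$$

*Proof.* Set $\lambda=\epsilon/16$, $\mu=\epsilon^2/4$, $\alpha=\mu\epsilon/2$, and $\Phi=H-\lambda\|\cdot\|^2$. Let $J=\lceil4/(\mu\epsilon)\rceil+1$ and $\beta=1/(12J)$. Starting from $z=0$, perform at most $J$ rounds:

1. Draw candidates as in Lemma 4 for the current $U$. Query $H_p((1-\mu)z_p+\mu g_p)$ for each candidate $g_p$. By additivity, this determines $\Phi(w)$ at $w=(1-\mu)z+\mu g$ for every combination $g$.
2. Look for such a $w$ with $\|w\|\le r+2\mu\epsilon$ and $\Phi(w)\ge\Phi(z)+3\mu\epsilon$. If there is none, return $z$.
3. Otherwise, project $w$ onto $\mathbb B(r)$ and apply Lemma 3 to obtain the next $z$.

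Suppose all calls to Lemma 3 succeed. Then every iterate is within $\alpha$ of $C$. Step 3 loses at most $2\mu\epsilon+\alpha$ in $\Phi$, so each completed round gains at least $\mu\epsilon/2$. Since $\Phi(0)=0$ and $\Phi\le2$ on $\mathbb B(r)$, the procedure returns within $J$ rounds.

We show that a round starting at a point that violates (6) returns with probability at most $\beta$. Fix a violating triple $(y,t,u)$ and apply Lemma 4 to $u$ and $c_\perp$. With probability at least $1-\beta$, some combination $g$ is within $\epsilon$ of a vector $g^\circ=u+\xi$ satisfying

$$\|g^\circ\|^2\le8,\qquad\langle g^\circ,z\rangle\le r^2,\qquad\psi(g^\circ)>H(z)+6\epsilon.$$

The second inequality uses $z\in U$. The third uses (5) and the violation of (6).

For the norm test, we have

$$\|(1-\mu)z+\mu g^\circ\|^2\le r^2+8\mu^2\le(r+\mu\epsilon)^2,$$

where the last step uses $r\ge\epsilon$. Hence $\|w\|\le r+2\mu\epsilon$.

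For the value test, note that $\psi(g)>H(z)+5\epsilon$ and $\lambda\|g\|^2\le\epsilon$. The function $\psi-\lambda\|\cdot\|^2$ is concave, lies below $\Phi$, and is at least $\Phi(z)-\alpha$ at $z$. Therefore

$$\Phi(w)\ge(1-\mu)\big(\Phi(z)-\alpha\big)+\mu\big(H(z)+4\epsilon\big)\ge\Phi(z)+3\mu\epsilon.$$

Both tests pass, so the round does not return. A union bound over these events and the calls to Lemma 3 gives total failure probability at most $2J\beta=1/6$. $\square$

### C.5 The Two Stages

Put $\sigma=\gamma+\Delta$. Project a minimizer of $F$ onto $C$ and shrink it toward $0$ if necessary. This gives $y\in C\cap\mathbb B(1)$ with $\langle v,y\rangle=\sigma$. We will use the identities

$$2(1-\sigma)=4\Delta(B-1),\qquad2+2\sigma-4\gamma=4\Delta B.\tag{7}$$

Set $\epsilon=\Delta^2/(28s)$. The parameters $S$ and $r$ are chosen below. First run Lemma 5 with radius $\epsilon$ and $e=0$, obtaining $z^{(1)}$. Then run it with radius $r$ and $e=z^{(1)}$, and output the resulting point $z$. Both runs succeed with probability at least $2/3$, which we now assume.

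In the first run, $H(z^{(1)})\le\epsilon$. Inequality (6) with $t=1$ and $u=0$ gives

$$7\epsilon\ge\sigma-\tfrac14\big(\|y+v\|^2-(1-S)\|(y+v)_\perp\|^2\big).$$

Since $\|y+v\|^2\le2+2\sigma$, it follows that

$$\|(y+v)_\perp\|^2\le\frac{2(1-\sigma)+\Delta^2/s}{1-S}.\tag{8}$$

The final subspace of the second run contains that of the first, so (8) also holds for it. From now on, $U$ denotes this larger subspace.

**Part (a).** Take $S=(1-1/s)/B$ and $r=\max\{1,2\sqrt\gamma\}$. Then $S^{-s/2}\le2B^{s/2}$, which gives the query bound. Since $1-S=(B-1+1/s)/B$, (7) and (8) imply $\|(y+v)_\perp\|^2\le4\Delta B$.

Suppose we can choose $t\in(0,1]$ such that $c=y+tv$ satisfies

$$\langle c,z\rangle\le r\|z\|,\qquad\|c_\perp\|^2/t\le4\Delta B.\tag{9}$$

Then (6) with $u=c_U$ gives

$$H(z)\ge\sigma-S\Delta B-6\epsilon=\gamma+\Delta/s-6\epsilon>\gamma.$$

If $\langle y+v,z\rangle\le r\|z\|$, then $t=1$ satisfies (9). Otherwise $z\ne0$, and we write $\hat z=z/\|z\|\in U$. There are two cases.

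*Case $\langle y,\hat z\rangle<r$.* Choose $t\in(0,1)$ with $\langle y+tv,\hat z\rangle=r$. Then $\|c_\perp\|^2\le\|c\|^2-r^2$. Using $r\ge1$, $r^2\ge4\gamma$, and (7),

$$\frac{\|c_\perp\|^2}{t}\le\frac{1-r^2}{t}+2\sigma+t\le2+2\sigma-r^2\le4\Delta B.$$

So (9) holds.

*Case $\langle y,\hat z\rangle\ge r$.* This forces $r=1$ and $y=\hat z\in U$. Taking $u=y$ and $t\to0$ in (6) gives $H(z)\ge\sigma-6\epsilon>\gamma$.

**Part (b).** Put $B'=1+2(\Gamma-1)/\Delta$, so that $2(1-\sigma)=\Delta^2(B'-1)$. Take $S=(1-1/s)/B'$ and $r=1$. Again $S^{-s/2}\le2(B')^{s/2}$.

Now (8) gives $\|(y+v)_\perp\|^2\le\Delta^2B'$. Also $\|y-v\|^2\le2(1-\sigma)\le\Delta^2B'$. Since $y$ is the average of $y+v$ and $y-v$, we obtain $\|y_\perp\|^2\le\Delta^2B'$.

Choose $t=\Delta\sqrt{1-1/s}$, so that $\sqrt S\|y_\perp\|\le t$. The vector $u=y_U$ is admissible in (6), and the triangle inequality gives

$$\|u-c_U\|^2+S\|c_\perp\|^2=t^2\|v_U\|^2+S\|y_\perp+tv_\perp\|^2\le\big(t+\sqrt S\|y_\perp\|\big)^2\le4t^2.$$

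Hence $H(z)\ge\sigma-t-6\epsilon\ge\gamma+\Delta/(2s)-6\epsilon>\gamma$. $\square$

## Appendix D. Proof of Theorem 3

Suppose $C$ is known. Choose a basis of $\operatorname{span}C$ from points of $C$ and query it. The replies determine $\langle v,\cdot\rangle$ on $\operatorname{span}C$, and hence determine $F$ everywhere.

Suppose instead that $v$ is known. Put $\delta=\epsilon/8$, $T=1/\epsilon$, and $p(t)=\Pi(tv)$. Let $\Pi_\delta$ be the average of $\Pi$ over balls of radius $\delta$. It is a continuously differentiable gradient field, so its Jacobian is symmetric. Consequently,

$$\nabla H_\delta(tv)=D\Pi_\delta(tv)^{\top}v=\frac{d}{dt}\Pi_\delta(tv).$$

Since $\Pi0=0$, the integral $\int_0^t\nabla H_\delta(\tau v)\,d\tau$ is within $2\delta$ of $p(t)$. Its integrand is $(d/\delta)$-Lipschitz and can be estimated by (3). Riemann sums therefore give estimates $\hat p_j$ within $3\delta$ of $p(j\delta)$, for all integers $0\le j\le T/\delta$. This takes $\operatorname{poly}(d,1/\epsilon)$ queries and succeeds with probability at least $2/3$.

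The point $p(t)$ maximizes $t\langle v,p\rangle-\|p\|^2/2$ over $C$. So for $t>0$ and every $y\in C\cap\mathbb B(1)$,

$$\langle v,p(t)\rangle\ge\langle v,y\rangle-\frac{1-\|p(t)\|^2}{2t}.$$

Let $t$ be the first time in $[0,T]$ at which $\|p(t)\|=1$, or let $t=T$ if there is none. Then $p(t)\in\mathbb B(1)$ and $F(p(t))\le F^*+\epsilon/2$.

Some $\hat p_j$ is within $4\delta=\epsilon/2$ of $p(t)$, and so is its projection onto $\mathbb B(1)$. Query all these projected estimates and return the best. $\square$

## Appendix E. Proof of Theorem 4

The fixed set of a nonexpansive map on Euclidean space is convex. We may therefore shrink $y$ so that $\langle v,y\rangle=\sigma=\gamma+\Delta$.

Let $\bar H=\gamma-\mathbb EF$. This function is $1$-Lipschitz and is a sum of patch functions $\bar H_p$ vanishing at zero. Every realized purifier $m$ is firmly nonexpansive and fixes $y$, so $\langle z-m(z),y-m(z)\rangle\le0$. The calculation in Lemma 2, followed by averaging, gives

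$$\bar H(z)\ge\sigma-\tfrac14\|z-c\|^2,\qquad c=y+v.$$

Put $B''=B+\gamma/\Delta$. By (7), $\|c\|^2\le2+2\sigma=4\Delta B''$ and $B''\le1/\Delta$. Take $S=(1-1/s)/B''$ and $\epsilon=\Delta/(4s)\le S$.

Apply Lemma 4 with $U=\{0\}$ and $\beta=1/6$. With probability at least $5/6$, some combination $g$ satisfies

$$\|g\|\le2\sqrt{1-S}+\epsilon\le2,\qquad\bar H(g)\ge\sigma-S\Delta B''-\epsilon=\gamma+3\epsilon.$$

Estimate $\bar H_p$ at every candidate to within $\epsilon/P$, by repeated queries with the other patches set to zero. Each observed value of $\gamma-F$ has absolute value at most $6$. By Hoeffding's inequality, $O(P^2\epsilon^{-2}\log(12PN))$ repetitions per candidate make all estimates accurate with probability at least $5/6$. This number of repetitions is polynomial in $d$ and $1/\Delta$.

Return the combination of norm at most $2$ with the largest estimated sum. With probability at least $2/3$, its value of $\bar H$ is at least $\gamma+\epsilon$, so its expected margin is negative. The query bound follows from $S^{-s/2}\le2(B'')^{s/2}$. $\square$
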